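\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\hat f}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\phi}{\varphi}

\title{Which p-values come from test statistics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a rule that gives an exactly uniform p-value for every null density with respect to a diffuse probability measure on a standard Borel space. Suppose that $n$ simulations from the null yield a $[0,1]$-valued estimate of the p-value with bias $O(n^{-\beta})$, uniformly in the null and the outcome. We show that if $\beta>1/\sqrt2$, then one test statistic induces the rule, almost everywhere, for all these nulls. For $\beta=1/\sqrt2$ this is false. We also give counterparts for range-exact rules defined on all nulls and for randomized rules that are linear in the null density.
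\end{abstract}

\setlength{\epigraphwidth}{0.65\textwidth}
\epigraph{Actually, the statistician does not carry out this very simple and very tedious process\ldots}{Ronald A. Fisher, 1936}

\section{Introduction}

A test statistic $f$ turns a simple null hypothesis $P$ and an outcome $x$ into the p-value
\begin{equation}\label{eq:p}
  \f_P(x)=P[f\le f(x)].
\end{equation}
Gurevich and Vovk \cite{GV} ask how general $f$ may be, and they argue that its values should be allowed to lie in any short linear order. They also show that every range-exact p-function has the form \eqref{eq:p}. For a single null this converse is cheap, since the p-function can serve as its own test statistic.

But \eqref{eq:p} has a further feature: the same $f$ serves all nulls. Someone who knows nothing about $P$ except how to sample from it can therefore estimate $\f_P(x)$ without bias, by counting the simulated outcomes $y$ with $f(y)\le f(x)$. Not every exact p-value is of this kind.

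\begin{example}\label{ex:two}
For a density on the real line with distribution function $G$, the two-sided p-value $2\min(G(x),1-G(x))$ is exactly uniform. No single statistic induces it for all densities, because which of two outcomes is the more extreme depends on $G$. If we replace $G$ by the empirical distribution function of $n$ simulated outcomes, the bias is at most $n^{-1/2}$ for all $G$ and $x$. \hfill$\triangleleft$
\end{example}

Must an exact p-value that can be simulated without bias come from a test statistic? If so, how small can the bias be for one that does not?

We study these questions when the null ranges over all densities, the estimates lie in $[0,1]$, and the bias is measured uniformly in the null and the outcome. The first question then has a positive answer. For the second, Example~\ref{ex:two} suggests the exponent $1/2$, and the usual behavior of smooth functionals suggests $1$. The critical exponent is in fact
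\[
  1/\sqrt2=0.7071\ldots
\]
Bias $O(n^{-\beta})$ with $\beta>1/\sqrt2$ forces \eqref{eq:p} almost everywhere (Theorem~\ref{thm:main}), and bias $O(n^{-1/\sqrt2})$ does not (Theorem~\ref{thm:sharp}). The sample space is any standard Borel space with a diffuse reference measure. It need not come with an order.

The other two kinds of p-values studied in \cite{GV} behave differently. For range-exact p-values defined in a Borel way for all nulls, including those with atoms, any bias tending to zero forces \eqref{eq:p}, and codomains other than the real line are needed (Section~\ref{sec:range}). For exact randomized p-values defined for all densities, unbiased estimation from one simulation forces a mixture of test statistics, while unbiased estimation from two does not (Section~\ref{sec:rand}). Earlier work and the sources of our methods are discussed in Appendix~\ref{app}.

\section{p-rules and their bias}

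Throughout, $\Omega$ is a standard Borel space and $\U$ is the uniform measure on $[0,1]$. We use the terminology of \cite{GV}. A linear order is \emph{short} if neither $\omega_1$ nor its reverse embeds into it. Every nonempty subset of a short order contains a coinitial nonincreasing sequence \cite[Section~2]{GV}. A \emph{test statistic} is a map $f$ from $\Omega$ to a short order such that all sets $[f\le c]$ are Borel. It is \emph{traditional} if it is real-valued. A measure on $\Omega$ is \emph{diffuse} if every point has measure zero.

A \emph{model} is a set of probability measures on $\Omega$, each regarded as a possible simple null. For a probability measure $\lambda$, the model $\M(\lambda)$ consists of all $P\ll\lambda$.

\begin{definition}
A \emph{p-rule} on a model $\M$ assigns to each $P\in\M$ a Borel function $p_P:\Omega\to[0,1]$. It is \emph{exact} if $P[p_P\le\eps]=\eps$ for all $P\in\M$ and $\eps\in[0,1]$. It is \emph{range-exact} if this holds whenever $\eps$ is a value of $p_P$.
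\end{definition}

An \emph{estimator from $n$ simulations} is a Borel function $k:\Omega\times\Omega^n\to[0,1]$. Its expectation under $P$ is written
\[
  k(x;P)=\int k(x;y_1,\dots,y_n)\,P(dy_1)\cdots P(dy_n).
\]

\begin{definition}
The \emph{bias} of a p-rule $p$ on $\M$ at sample size $n$ is
\[
  b_n(p)=\inf_k\ \sup_{P\in\M}\ \sup_{x\in\Omega}\ |p_P(x)-k(x;P)|,
\]
where $k$ ranges over the estimators from $n$ simulations.
\end{definition}

By averaging, we may take $k$ symmetric in $y_1,\dots,y_n$. For the same reason, nothing is gained by giving the estimator extra random numbers.

\section{Range-exact p-rules}\label{sec:range}

In this section the model consists of all probability measures on $\Omega$, with its usual Borel structure. A p-rule is \emph{Borel} if $(P,x)\mapsto p_P(x)$ is Borel.

We need the following theorem of Harrington, Marker, and Shelah \cite{HMS}. For every Borel total preorder $\preceq$ on $\Omega$ there are a countable ordinal $\xi$ and a Borel map $f:\Omega\to\{0,1\}^\xi$ such that $x\preceq y$ if and only if $f(x)\le f(y)$ lexicographically. The order $\{0,1\}^\xi$ is short, because along a monotone $\omega_1$-sequence its countably many coordinates become constant one after another.

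\begin{theorem}\label{thm:range}
For a Borel range-exact p-rule $p$ on the model of all probability measures on $\Omega$, the following are equivalent.
\begin{enumerate}
\item There is a test statistic $f$ with $p_P(x)=\f_P(x)$ for all $P$ and $x$.
\item $b_1(p)=0$.
\item $b_n(p)\to0$.
\item For all $P,Q,x$, the function $t\mapsto p_{(1-t)P+tQ}(x)$ is continuous on $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\implies2$, take $k(x;y)=p_{\delta_y}(x)$. Clearly $2\implies3$. Under 3, the function in 4 is a uniform limit of polynomials, so $3\implies4$.

Assume 4. By range-exactness,
\begin{equation}\label{eq:gap}
  p_P(x)<p_P(y)\implies p_P(y)-p_P(x)\ge P\{y\}.
\end{equation}
Consider a segment joining two measures that have atoms at both $x$ and $y$. Along it, $p_P(y)-p_P(x)$ is continuous, and its nonzero values are bounded away from zero. Hence its sign is the same for all such measures. Write $x\preceq y$ if the sign is nonnegative. This relation is Borel, as we see by taking $P=(\delta_x+\delta_y)/2$. It is a total preorder, as we see by taking $P$ with three atoms. Let $f:\Omega\to\{0,1\}^\xi$ represent it.

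Any $P$ is an endpoint of a segment whose other points have atoms at both $x$ and $y$. So $f(y)\le f(x)$ implies $p_P(y)\le p_P(x)$ for every $P$, and
\[
  \f_P(x)\le P[p_P\le p_P(x)]=p_P(x).
\]

For the opposite inequality, let $f(y)>f(x)$ and suppose first that $P\{y\}>0$. Apply \eqref{eq:gap} to $(1-t)P+t\delta_x$ and let $t\to0$. This gives $p_P(y)>p_P(x)$. Hence $[p_P\le p_P(x)]\subseteq[f<f(y)]$, and
\[
  p_P(x)\le P[f<f(y)].
\]
The last inequality extends to all $P$ by considering $(1-t)P+t\delta_y$. Now let $f(y)$ run through a nonincreasing sequence coinitial with the values of $f$ above $f(x)$. In the limit we get $p_P(x)\le\f_P(x)$. If there are no such values, then $\f_P(x)=1$ and the inequality is trivial.
\end{proof}

\begin{remark}
The rule determines the order, since $f(y)\le f(x)$ if and only if $p_{\delta_y}(x)=1$. The lexicographic plane does not embed into $\R$, so its identity map induces a rule that no traditional statistic induces. Thus the theorem would be false with the traditional notion of test statistic.
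\end{remark}

\section{Diffuse nulls and exact p-rules}\label{sec:diffuse}

The preceding proof used atoms, and Example~\ref{ex:two} shows that continuity is not enough without them. We first treat a sample space made of finitely many intervals. We then reduce the general case to that one.

\subsection{Finitely many intervals}

For $1/2<\alpha<1$, call a function on $[0,1]$ \emph{$\alpha$-regular} if it is $\alpha$-H\"older on $[0,1]$ and has a locally $(2\alpha-1)$-H\"older derivative on $(0,1)$.

\begin{lemma}\label{lem:reg}
Let $1/2<\alpha<\beta<1$, and let
\[
  B_n(u)=\sum_{l=0}^n c_{nl}\binom nl u^l(1-u)^{n-l},\qquad c_{nl}\in[0,1].
\]
If $\sup_{[0,1]}|q-B_n|=O(n^{-\beta})$, then $q$ is $\alpha$-regular.
\end{lemma}

\begin{proof}
Fix a nondegenerate compact interval $J\subset(0,1)$. For complex $z$ we have $|B_n(z)|\le(|z|+|1-z|)^n$. The base is $1+O(1/n)$ within distance $1/n$ of $[0,1]$, and also within distance $n^{-1/2}$ of $J$. Cauchy's estimates give, for each fixed $r$ and in the supremum norms,
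\[
  \|B_n^{(r)}\|_{[0,1]}=O(n^r),\qquad \|B_n^{(r)}\|_J=O(n^{r/2}).
\]
The difference $D_n=B_{2n}-B_n$ obeys the same bounds, and $\|D_n\|_{[0,1]}=O(n^{-\beta})$. On a fixed compact interval, the Landau--Kolmogorov inequality \cite[Chapter~2]{DL} says that
\[
  \|g^{(s)}\|\le C\bigl(\|g\|+\|g\|^{1-s/r}\|g^{(r)}\|^{s/r}\bigr),\qquad 0<s<r.
\]
Choosing $r$ with $\beta(1-2/r)\ge\alpha$, we obtain
\[
  \|D_n'\|_{[0,1]}=O(n^{1-\alpha}),\quad
  \|D_n'\|_J=O(n^{1/2-\alpha}),\quad
  \|D_n''\|_J=O(n^{1-\alpha}).
\]
Now $q=B_1+\sum_n D_n$, where $n$ runs over the powers of $2$, and the differentiated series converges uniformly on $J$. Over a distance $h$, the increments of $q$ on $[0,1]$ and of $q'$ on $J$ are bounded by constant multiples of
\begin{align*}
  \sum_n\min(hn^{1-\alpha},n^{-\alpha})&=O(h^\alpha),\\
  \sum_n\min(hn^{1-\alpha},n^{1/2-\alpha})&=O(h^{2\alpha-1}),
\end{align*}
respectively.
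\end{proof}

Let $\Delta$ be the simplex of probability vectors $t=(t_1,\dots,t_m)$. In the next lemma, think of $m$ intervals carrying masses $t_i$, and of $q_i(t,u)$ as the p-value at the $u$-quantile of the $i$th interval. The exponent $1/\sqrt2$ enters here, through the inequality $2\alpha>1/\alpha$.

\begin{lemma}\label{lem:tile}
Let $1/\sqrt2<\alpha<1$. Let $q_1,\dots,q_m:\Delta\times[0,1]\to[0,1]$ be continuous, and suppose that for every $t\in\Delta$:
\begin{enumerate}
\item[(a)] $\sum_i t_i\,\U\{u:q_i(t,u)\le z\}=z$ for all $z\in[0,1]$;
\item[(b)] $q_i(t,\cdot)$ is constant if $t_i=0$;
\item[(c)] each $q_i(t,\cdot)$ is $\alpha$-regular.
\end{enumerate}
Then there is a linear order $\prec$ on $\{1,\dots,m\}$ such that $i\prec j$ implies $q_i(t,u)\le q_j(t,v)$ for all $t,u,v$.
\end{lemma}

\begin{proof}
The range $I_i(t)$ of $q_i(t,\cdot)$ is a compact interval whose endpoints depend continuously on $t$.

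First fix $t$ with all coordinates positive, and let $H_i(z)$ be the $i$th summand in (a). By (a), $q_i(t,\cdot)$ maps every interval $J$ onto an interval of length at least $t_i|J|$. Its derivative on $(0,1)$ is continuous, so it has absolute value at least $t_i$. Thus $q_i(t,\cdot)$ is strictly monotone and $|I_i(t)|\ge t_i$. By the inverse function theorem, $H_i$ has a $(2\alpha-1)$-H\"older derivative near each interior point of $I_i(t)$. Outside $I_i(t)$ it is locally constant.

Suppose that $e\in(0,1)$ is the left endpoint of some of the intervals and the right endpoint of none. Let $H$ be the sum of the $H_i$ over the intervals with left endpoint $e$. By (a), $H(z)$ equals $z$ minus the remaining summands, so $H$ has a $(2\alpha-1)$-H\"older derivative near $e$. It vanishes to the left of $e$. Hence
\[
  H(e+h)=O(h^{2\alpha})\qquad(h\downarrow0).
\]
On the other hand, some $q_i(t,\cdot)$ takes its minimum $e$ at an end of $[0,1]$ and is $\alpha$-H\"older there. So, for some $c>0$ and all small $h>0$,
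\[
  H(e+h)\ge ch^{1/\alpha}.
\]
These bounds contradict $2\alpha>1/\alpha$. Therefore every left endpoint in $(0,1)$ is also a right endpoint, and symmetrically every right endpoint in $(0,1)$ is also a left endpoint. Continuing in both directions, we can include any given $I_i(t)$ in a \emph{chain}: a subfamily of the intervals that are laid end to end from $0$ to $1$.

We claim that $L(t)=\sum_i|I_i(t)|$ equals $1$ on $\Delta$. For $m=1$ this follows from (a). Let $m>1$ and argue by induction. If $t_m=0$, then $L(t)=1$ by (b) and the induction hypothesis. If all coordinates of $t$ are positive, take a chain containing $I_m(t)$. Either it contains all the intervals, and then $L(t)=1$, or it omits some $I_j(t)$ with $j<m$, and then $L(t)\ge1+t_j$. So on the convex set $\{t\in\Delta:t_1,\dots,t_{m-1}>0\}$ the continuous function
\[
  \frac{L(t)-1}{\min_{j<m}t_j}
\]
takes values in $\{0\}\cup[1,\infty)$ and vanishes somewhere. It therefore vanishes everywhere on that set, and the claim follows by continuity.

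Consequently, when all coordinates of $t$ are positive, the $m$ intervals form one chain. Their midpoints are distinct and continuous in $t$, so their order does not depend on $t$. Let $\prec$ be this order. The required inequalities extend to all of $\Delta$ by continuity.
\end{proof}

\subsection{General sample spaces}

Let $\lambda$ be a diffuse probability measure on $\Omega$. By the isomorphism theorem for measures \cite[Theorem~17.41]{Kechris}, we may assume for the rest of Section~\ref{sec:diffuse} that $\Omega=(0,1)$ and that $\lambda$ is Lebesgue measure.

In this subsection $p$ is an exact p-rule on $\M(\lambda)$ with $b_n(p)=O(n^{-\beta})$, where $1/\sqrt2<\beta<1$. Fix symmetric estimators $k_n$ such that
\begin{equation}\label{eq:bias}
  |p_P(x)-k_n(x;P)|\le d_n:=Cn^{-\beta}
  \qquad\text{for all $P\in\M(\lambda)$ and $x\in\Omega$.}
\end{equation}
Call a finite set $X\subset\Omega$ \emph{generic} if, for every $n$, every $(n+1)$-tuple of distinct points of $X$ is a Lebesgue point of $k_n$. By Lebesgue's differentiation theorem, finitely many independent random points with densities are almost surely distinct and form a generic set.

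A measure on a generic set lies outside our model. However, the estimators behave well under it if its atoms are small.

\begin{lemma}\label{lem:generic}
Let $\mu$ be a probability measure on a generic set $X$, with all atoms of mass at most $\eta$. Put $e_n=d_n+n^2\eta$. For all $n,n'$, all $x\in X$, and every $1$-Lipschitz function $\phi$ on $[0,1]$,
\begin{gather*}
  |k_n(x;\mu)-k_{n'}(x;\mu)|\le e_n+e_{n'},\\
  \Bigl|\int\phi(k_n(y;\mu))\,\mu(dy)-\int\phi\,d\U\Bigr|\le e_n.
\end{gather*}
\end{lemma}

\begin{proof}
Let $Y_1,Y_2,\dots$ have law $\mu$, and let $V_0,V_1,\dots$ be uniform on $[-1,1]$, all independent. For small $h>0$, the law $\mu_h$ of $Y_1+hV_1$ belongs to $\M(\lambda)$. The points $x,Y_1,\dots,Y_n$ are distinct except with probability at most $\binom{n+1}2\eta\le n^2\eta$. Given that they are distinct, they form a Lebesgue point, and so
\[
  k_n(x+hV_0;Y_1+hV_1,\dots,Y_n+hV_n)\to k_n(x;Y_1,\dots,Y_n)
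\]
in mean as $h\to0$. Together with \eqref{eq:bias}, this gives
\[
  \limsup_{h\to0}\E\,|p_{\mu_h}(x+hV_0)-k_n(x;\mu)|\le e_n.
\]
The first assertion follows from the triangle inequality. For the second, draw $x$ from $\mu$ independently of $V_0$. Then $p_{\mu_h}(x+hV_0)$ is uniform by exactness.
\end{proof}

Next we replace each point of a generic set by an ordered interval of its own. The tool is the product Ramsey theorem, in the form stated in \cite[Theorem~2]{Petrov}. Given $r_1,\dots,r_m$, a size $M$, and a number of colors, there is $M'$ with the following property. Suppose we have $m$ sets of size $M'$, and every choice of an $r_i$-element subset from the $i$th set, $i=1,\dots,m$, receives a color. Then the sets have subsets of size $M$ within which all choices have the same color.

\begin{lemma}\label{lem:order}
Every generic set $X$ has a linear order $\prec$ such that
\[
  x\prec x'\implies k_n(x;\mu)\le k_n(x';\mu)+2d_n+2n^2\eta
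\]
for all $n$, all $\eta$, and all probability measures $\mu$ on $X$ with atoms of mass at most $\eta$.
\end{lemma}

\begin{proof}
Let $X=\{a_1,\dots,a_m\}$. Consider an array of distinct points with $m$ rows, and a tuple $(x;y_1,\dots,y_n)$ of distinct entries with $x$ in row $i$. The \emph{type} of the tuple is $(i,\nu)$, where $\nu$ lists the number of $y$s in each row other than $i$, the number in row $i$ before $x$, and the number in row $i$ after $x$.

We claim that for every $M$ there are a generic $m\times M$ array $(x_{ij})$ and numbers $\kappa_n^M(i,\nu)\in[0,1]$ such that, for all $n<M$:
\begin{enumerate}
\item[(i)] on tuples taken from distinct rows $i_0,\dots,i_n$, the function $k_n$ is within $1/M$ of $k_n(a_{i_0};a_{i_1},\dots,a_{i_n})$;
\item[(ii)] on tuples of type $(i,\nu)$, it is within $1/M$ of $\kappa_n^M(i,\nu)$.
\end{enumerate}
Start with an $m\times M'$ array of independent points, those in row $i$ being uniform on $[a_i-h,a_i+h]$. It is almost surely generic. Since $X$ is generic, the probability of (i) tends to $1$ as $h\to0$. Fix a generic realization satisfying (i). A tuple of a given type is determined, up to the order of the $y$s, by a choice of subsets of prescribed sizes from the rows. Color that choice by the value of $\lfloor Mk_n\rfloor$. If $M'$ was large enough in terms of $m$ and $M$, we can apply the Ramsey theorem to each of the finitely many types in turn and be left with rows of length $M$. This gives (ii).

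Pass to a subsequence of values of $M$ along which every $\kappa_n^M(i,\nu)$ converges, say to $\kappa_n(i,\nu)$. Define
\[
  B_{n,i}(t,u)=\E\,\kappa_n(i,\nu),
\]
where $\nu$ is multinomial with $n$ trials and cell probabilities $t_l$ ($l\ne i$), $t_iu$, and $t_i(1-u)$.

Fix $t\in\Delta$ and $n$, and let $\mu_M$ give mass $t_i/M$ to each entry of row $i$. The probability of a repetition among $x_{ij}$ and $n$ draws from $\mu_M$ is $O(1/M)$. So (ii) gives
\[
  k_n(x_{ij};\mu_M)=B_{n,i}(t,j/M)+o(1)
\]
along the subsequence, uniformly in $i$ and $j$. Lemma~\ref{lem:generic} with $\eta=1/M$ now yields, in the limit,
\begin{gather*}
  |B_{n,i}(t,u)-B_{n',i}(t,u)|\le d_n+d_{n'},\\
  \Bigl|\sum_it_i\int_0^1\phi(B_{n,i}(t,u))\,du-\int\phi\,d\U\Bigr|\le d_n
\end{gather*}
for all $t,u$ and all $1$-Lipschitz $\phi$.

By the first inequality, $B_{n,i}$ converges uniformly to a continuous function $q_i$, and $|q_i-B_{n,i}|\le d_n$. By the second, the $q_i$ satisfy condition (a) of Lemma~\ref{lem:tile}. Condition (b) is clear. To generate $\nu$, we may give each trial a random row and an independent coin with success probability $u$. Averaging over the rows shows that $B_{n,i}(t,\cdot)$ has the form required in Lemma~\ref{lem:reg}. So (c) holds for any $\alpha\in(1/\sqrt2,\beta)$. Transfer the order given by Lemma~\ref{lem:tile} from the indices to the points $a_i$.

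Finally, let $\mu$ be as in the statement and put $t_l=\mu\{a_l\}$. Except with probability at most $n^2\eta$, the $n$ trials fall into distinct rows other than $i$. Hence (i) gives $|B_{n,i}(t,u)-k_n(a_i;\mu)|\le n^2\eta$. Thus $k_n(a_i;\mu)$ is within $d_n+n^2\eta$ of $q_i(t,u)$, and the lemma follows.
\end{proof}

\subsection{The critical exponent}

\begin{theorem}\label{thm:main}
Let $\lambda$ be a diffuse probability measure on $\Omega$. Let $p$ be an exact p-rule on $\M(\lambda)$ with $b_n(p)=O(n^{-\beta})$ for some $\beta>1/\sqrt2$. Then there is a traditional test statistic $f$ such that, for every $P\in\M(\lambda)$,
\[
  p_P=\f_P\qquad\text{$\lambda$-almost everywhere.}
\]
\end{theorem}

\begin{proof}
We may assume that $\beta<1$. Put $f=p_\lambda$ and fix $P\in\M(\lambda)$. Draw $x,x',z_1,z_2,\dots$ from $\lambda$ and $y_1,y_2,\dots$ from $P$, all independently. Let $P_l$ and $\lambda_l$ be the empirical measures of $y_1,\dots,y_l$ and of $z_1,\dots,z_l$. Almost surely the points are distinct and all the sets
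\[
  X_l=\{x,x',y_1,\dots,y_l,z_1,\dots,z_l\}
\]
are generic. A U-statistic with a bounded kernel converges almost surely to its mean \cite{Hoeffding}, and terms with repeated indices contribute $O(1/l)$. So almost surely $k_n(x;P_l)\to k_n(x;P)$ and $k_n(x;\lambda_l)\to k_n(x;\lambda)$ for every $n$, and likewise for $x'$.

Order each $X_l$ by Lemma~\ref{lem:order}. One of $x,x'$, say $x$, precedes the other for infinitely many $l$. For these $l$, apply the lemma to both $P_l$ and $\lambda_l$, with $\eta=1/l$. Letting first $l\to\infty$ and then $n\to\infty$, we get both $p_P(x)\le p_P(x')$ and $f(x)\le f(x')$. Therefore
\[
  \bigl(p_P(x)-p_P(x')\bigr)\bigl(f(x)-f(x')\bigr)\ge0
\]
for $\lambda\times\lambda$-almost all pairs. By Fubini's theorem, for $\lambda$-almost every $x$ the inclusions
\[
  [f<f(x)]\subseteq[p_P\le p_P(x)],\qquad
  [p_P<p_P(x)]\subseteq[f\le f(x)]
\]
hold up to $\lambda$-null sets, and hence up to $P$-null sets. Since $p_P$ is uniform under $P$,
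\[
  P[f<f(x)]\le p_P(x)\le P[f\le f(x)].
\]
The two bounds agree, because $f$ is uniform under $\lambda$ and $P\ll\lambda$.
\end{proof}

The theorem also covers sequential simulation. A \emph{sequential estimator} is a Borel procedure that sees $x$ and then independent draws from $P$, and stops after a random number $N$ of draws with an output in $[0,1]$.

\begin{corollary}
Let $\lambda$ be diffuse, and suppose that an exact p-rule on $\M(\lambda)$ has a sequential estimator that is unbiased for all $P$ and $x$. If $\sup_{P,x}\E N^\beta<\infty$ for some $\beta>1/\sqrt2$, then the conclusion of Theorem~\ref{thm:main} holds. In particular, it holds if the expected number of draws is bounded.
\end{corollary}

\begin{proof}
Stop after at most $n$ draws, with output $0$ if the procedure has not finished. The bias is at most the probability that $N>n$, which is $O(n^{-\beta})$ by Markov's inequality.
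\end{proof}

At the critical exponent, the two bounds on $H(e+h)$ in the proof of Lemma~\ref{lem:tile} become compatible. We now use this to let two of the intervals overlap.

\begin{theorem}\label{thm:sharp}
Let $\lambda$ be a diffuse probability measure on $\Omega$. There is an exact p-rule $p$ on $\M(\lambda)$ with $b_n(p)=O(n^{-1/\sqrt2})$ such that no test statistic $f$ satisfies $p_P=\f_P$ $\lambda$-almost everywhere for all $P\in\M(\lambda)$.
\end{theorem}

\begin{proof}
Put $\beta=1/\sqrt2$, so that $1/\beta=2\beta$. For any probability measure $P$ on $(0,1)$ and any outcome $x$, write
\[
  u=P(0,x],\qquad s=P(0,\tfrac12],\qquad v=|u-s|,\qquad h=s(1-s).
\]
Let $\psi(z)=(h-z^\beta)_+^{1/\beta}$, and define
\begin{equation}\label{eq:example}
  p_P(x)=
  \begin{cases}
    u+\psi(v)&\text{if $x\le1/2$,}\\
    u-\psi(v)&\text{if $x>1/2$.}
  \end{cases}
\end{equation}
The maximum of $\psi$ is $w=h^{1/\beta}\le\min(s,1-s)$, so $p_P(x)\in[0,1]$.

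\emph{Exactness.} Under $P\in\M(\lambda)$ the variable $u$ is uniform. If $v\ge w$, then $p_P=u$. The two branches of \eqref{eq:example}, regarded as functions of $u$, map $[s-w,s]$ and $[s,s+w]$ increasingly onto $[s-w,s+w]$. So it suffices to consider $\eps\in[s-w,s+w]$. Write $\eps=s-z+\psi(z)$ with $z\in[0,w]$. Since $\psi(\psi(z))=z$, the first branch equals $\eps$ at $u=s-z$, and the second equals $\eps$ at $u=s+\psi(z)$. Hence
\[
  P[p_P\le\eps]=\U\bigl([0,s-z]\cup[s,s+\psi(z)]\bigr)=\eps.
\]

\emph{Bias.} Estimate $p_P(x)$ by applying \eqref{eq:example} to the empirical measure of $n$ draws, and mark the empirical quantities with a tilde. Each of $\tilde u,\tilde s,\tilde v$ is a binomial frequency, with means $u,s,v$. Let $Z=h-v^\beta$ and $g(z)=z_+^{2\beta}$. The absolute bias is $|\E g(\tilde Z)-g(Z)|$. On $[-1,1]$ the derivative $g'$ is bounded and $(2\beta-1)$-H\"older. Taylor's formula and Jensen's inequality give
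\begin{equation}\label{eq:taylor}
  |\E g(\tilde Z)-g(Z)|\le C|\E\tilde Z-Z|+C\bigl(\E(\tilde Z-Z)^2\bigr)^\beta
\end{equation}
with an absolute constant $C$.

We have $\E\tilde h=(1-1/n)h$ and $\E(\tilde h-h)^2\le\E(\tilde s-s)^2\le1/n$. If $v=0$, then $\tilde v=0$ almost surely. If $v>0$, then
\[
  \E(\tilde v^\beta-v^\beta)^2
  \le(2\beta)^2\,\E\bigl(\sqrt{\tilde v}-\sqrt v\bigr)^2
  \le\frac{2\,\E(\tilde v-v)^2}{v}\le\frac2n.
\]
The convexity of $z^{\beta-1}$ gives $z^\beta\ge z-(1-\beta)z(z-1)$ for $z\ge0$. Substituting $z=\tilde v/v$, and using Jensen's inequality for the lower bound, we find
\[
  0\le v^\beta-\E\tilde v^\beta\le\min\bigl(v^\beta,v^{\beta-1}/n\bigr)\le n^{-\beta}.
\]
So both terms in \eqref{eq:taylor} are $O(n^{-\beta})$, uniformly in $P$ and $x$.

\emph{No test statistic.} Let $x\in(1/4,1/3)$ and $y\in(2/3,3/4)$. When $s=1/2$, we have $w=4^{-\sqrt2}<1/6$. Hence $p_\lambda(x)=x<y=p_\lambda(y)$. Now let $P$ have a positive density, with $s=1/2$ and with very little mass on $(1/4,3/4)$. Then $p_P(x)$ is close to $1/2+w$ and $p_P(y)$ is close to $1/2-w$, uniformly over these $x$ and $y$. A statistic inducing both $p_\lambda$ and $p_P$ would satisfy $f(x)<f(y)$ and $f(y)<f(x)$ for almost all such pairs.
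\end{proof}

\section{Randomized p-rules}\label{sec:rand}

Now let $\lambda$ be any probability measure on $\Omega$; atoms are allowed. A \emph{randomized p-rule} on $\M(\lambda)$ consists of Borel functions $p_P:\Omega\times[0,1]\to[0,1]$. It is \emph{exact} if each $p_P$ is uniform under $P\times\U$. It is \emph{linear} if it has an unbiased estimator from one simulation, that is,
\[
  p_P(x,r)=\int k(x,r;y)\,P(dy)
\]
for a Borel function $k$ with values in $[0,1]$.

Here is a source of such rules. Let $F_s(x,u)$ be a real Borel function of $(s,x,u)\in[0,1]\times\Omega\times[0,1]$ such that each $F_s$ has a diffuse distribution under $\lambda\times\U$. Draw $s$ and $u$ independently from $\U$, and report
\begin{equation}\label{eq:mix}
  (P\times\U)[F_s\le F_s(x,u)].
\end{equation}
We call this a \emph{mixture of test statistics}. With $(s,u)$ coded by a single random number, it is an exact linear rule. In distribution, there are no others.

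\begin{theorem}\label{thm:rand}
For every exact linear randomized p-rule $p$ on $\M(\lambda)$ there is a mixture of test statistics with the following property. For $\lambda$-almost every $x$, the random variables $p_P(x,r)$, $P\in\M(\lambda)$, have the same finite-dimensional distributions as the variables \eqref{eq:mix}.
\end{theorem}

\begin{proof}
By embedding $\Omega$ into $[0,1]$ and extending $\lambda$ and $k$ by zero, we may assume that $\Omega=[0,1]$. We first show that
\begin{equation}\label{eq:polar}
  \sum_{i=1}^n\int_0^1\prod_{j\ne i}k(x_i,r;x_j)\,dr=1
  \qquad\text{$\lambda^n$-almost everywhere.}
\end{equation}
Since $\E p_P^{n-1}=1/n$, the difference of the two sides has integral zero under every $P^n$. Take $P$ proportional to $\sum_{i=1}^n c_i\lambda|_{A_i}$ and extract the coefficient of $c_1\cdots c_n$. As the difference is symmetric, its integral over every box $A_1\times\dots\times A_n$ vanishes. This proves \eqref{eq:polar}.

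Draw $x_1,\dots,x_n$ independently from $\lambda$. For $S\subseteq\{1,\dots,n\}$ and $i\notin S$, give the directed edge from $S$ to $S\cup\{i\}$ the weight
\[
  \int_0^1\prod_{j\in S}k(x_i,r;x_j)\prod_{j\notin S\cup\{i\}}\bigl(1-k(x_i,r;x_j)\bigr)\,dr.
\]
Let $D(S)$ be the weight entering $S$ minus the weight leaving it. Then $\sum_{S\supseteq T}D(S)$ is the total weight entering the family of supersets of $T$. It is $0$ for empty $T$. For nonempty $T$, it is the left side of \eqref{eq:polar} for the points indexed by $T$, so almost surely it is $1$. By M\"obius inversion, $D$ is $-1$ at the empty set, $1$ at the full set, and $0$ elsewhere.

Start a random walk at the empty set, choosing outgoing edges in proportion to their weights. By induction on $|S|$, it uses each edge with probability equal to its weight. Let $\sigma(i)$ be the step at which $i$ is added. Given the sample and distinct indices $i,j_1,\dots,j_m$, the probability that all of $j_1,\dots,j_m$ are added before $i$ is
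\begin{equation}\label{eq:before}
  \int_0^1\prod_{l=1}^m k(x_i,r;x_{j_l})\,dr.
\end{equation}

Let $\pi_n$ be the empirical measure of the points $(x_i,\sigma(i)/n)\in[0,1]^2$. By compactness, a subsequence converges in law to a random probability measure $\pi$. Its marginals are almost surely $\lambda$ and $\U$. For continuous $\phi_0,\dots,\phi_m$, put
\[
  \Phi(\rho)=\int\phi_0(y_0)\prod_{l=1}^m\phi_l(y_l)\mathbf 1[t_l\le t_0]\ \prod_{l=0}^m\rho(dy_l,dt_l).
\]
This functional is bounded, and it is continuous at every $\rho$ whose second marginal is diffuse. Terms with repeated indices contribute $O(1/n)$ to $\Phi(\pi_n)$. Hence \eqref{eq:before} gives
\begin{equation}\label{eq:moments}
  \E\Phi(\pi)=\iint\phi_0(x)\prod_{l=1}^m\Bigl(\int\phi_l(y)k(x,r;y)\,\lambda(dy)\Bigr)dr\,\lambda(dx).
\end{equation}

Represent $\pi$ as a Borel function $\pi_s$ of a uniform variable $s$, with every $\pi_s$ having marginals $\lambda$ and $\U$. Let $F_s(x,\cdot)$ be the conditional quantile function of the second coordinate given the first, chosen jointly Borel. Then $(x,F_s(x,u))$ has law $\pi_s$ under $\lambda\times\U$. In particular, $F_s$ is uniformly distributed. By the definition of $\Phi$, formula \eqref{eq:moments} also holds with $r$ replaced by $(s,u)$ and $k$ replaced by
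\[
  k'(x,s,u;y)=\U\{v:F_s(y,v)\le F_s(x,u)\}.
\]

Let $\phi$ range over a countable set of continuous functions that is dense in $L^1(\lambda)$. Since $\phi_0$ was arbitrary, for $\lambda$-almost every $x$ the two families of bounded variables
\[
  \int\phi(y)k(x,r;y)\,\lambda(dy),\qquad
  \int\phi(y)k'(x,s,u;y)\,\lambda(dy)
\]
have the same mixed moments. So they have the same finite-dimensional distributions. This extends by approximation to all $\phi\in L^1(\lambda)$. It remains to take $\phi=dP/d\lambda$.
\end{proof}

In contrast to Theorem~\ref{thm:main}, zero bias at a larger sample size is not enough here.

\begin{example}\label{ex:quad}
Let $\Omega=\{0,1\}$, $t=P\{1\}$, and $c=(1+t)/2$. The usual randomized p-value is $q=(1-t)r$ at $x=0$ and $q=1-t+tr$ at $x=1$. Toss a fair coin. On heads report $cq$. On tails report $cr$ if $x=1$, and $c+(1-c)r$ if $x=0$.

The result is uniform on $[0,c]$ with probability $1/2+t/2=c$, and otherwise it is uniform on $[c,1]$. So the rule is exact. Replacing $t$ by one simulated outcome in $c$ and by another in $q$ gives an unbiased estimator with values in $[0,1]$. But the mean p-value at $x=0$ is $(4+t-t^2)/8$, whereas for a mixture of test statistics it is affine in $t$. \hfill$\triangleleft$
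\end{example}

\section{A summary}

We have asked when the possibility of simulating a p-value forces it to come from a test statistic that does not depend on the null. For Borel range-exact rules on all nulls, it suffices that the bias tend uniformly to zero. For exact rules on all densities with respect to a diffuse measure, bias $O(n^{-\beta})$ suffices if and only if $\beta>1/\sqrt2$. For exact randomized rules on all densities, unbiased estimation from one simulation gives a mixture of test statistics, and two simulations already allow other rules.

The proofs use the richness of these models and say nothing about parametric families. Theorems~\ref{thm:main} and~\ref{thm:rand} also treat one dominating measure at a time. We do not know whether the statistics that Theorem~\ref{thm:main} gives for different dominating measures can always be combined into one with a short codomain.

\appendix
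\section{Earlier work}\label{app}

The closest results are the characterizations of induced p-functions by Gurevich and Vovk \cite[Section~3]{GV}, which concern one null. Ramdas and Wang \cite{RW} give a representation theorem under which a p-variable for a possibly composite null is bounded below by the p-value of a statistic. There too a single function is given, rather than a family indexed by the null. Among recent papers, Koning \cite{Koning} axiomatizes the validity of p-values, and Habiger and Rudra \cite{HR} compare ordinary and randomized p-values obtained by refining a given ranking. We know of no earlier result that derives a common statistic from the dependence of p-values on the null, or that identifies the exponent $1/\sqrt2$.

Several of our tools are borrowed. The link between unbiased estimation and polynomial functionals, and the uniqueness argument behind \eqref{eq:polar}, go back to Halmos \cite{Halmos}. The relation between speed of simulation and smoothness is developed for coin tossing by Holtz, Nazarov, and Peres \cite{HNP}. Lemma~\ref{lem:reg} is an inverse approximation theorem of that kind, proved by Bernstein's dyadic method. They show that such inverse statements can fail at the limiting exponent when the approximations are not consistent with each other; we use only $\alpha<\beta$. The combination of Lebesgue points with Ramsey's theorem in Lemma~\ref{lem:order} follows Petrov \cite{Petrov}.

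The random ordering in the proof of Theorem~\ref{thm:rand} is an instance of Falmagne's theorem on random utility \cite{Falmagne}, obtained by Fiorini's flow argument \cite{Fiorini}. On a finite sample space, Theorem~\ref{thm:rand} can also be viewed as a decomposition of a flow into paths, in the sense of Smirnov \cite{Smirnov}.

\begin{thebibliography}{99}

\bibitem{DL}
Ronald~A. DeVore and George~G. Lorentz.
\newblock {\em Constructive Approximation}.
\newblock Springer, Berlin, 1993.

\bibitem{Falmagne}
Jean-Claude Falmagne.
\newblock A representation theorem for finite random scale systems.
\newblock {\em Journal of Mathematical Psychology}, 18:52--72, 1978.

\bibitem{Fiorini}
Samuel Fiorini.
\newblock A short proof of a theorem of Falmagne.
\newblock {\em Journal of Mathematical Psychology}, 48:80--82, 2004.

\bibitem{GV}
Yuri Gurevich and Vladimir Vovk.
\newblock Test statistics and p-values.
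\newblock arXiv:1702.02590, 2017.

\bibitem{HR}
Joshua Habiger and Pratyaydipta Rudra.
\newblock Minimally discrete and minimally randomized p-values.
\newblock arXiv:2602.18656, 2026.

\bibitem{Halmos}
Paul~R. Halmos.
\newblock The theory of unbiased estimation.
\newblock {\em Annals of Mathematical Statistics}, 17:34--43, 1946.

\bibitem{HMS}
Leo Harrington, David Marker, and Saharon Shelah.
\newblock Borel orderings.
\newblock {\em Transactions of the American Mathematical Society}, 310:293--302, 1988.

\bibitem{Hoeffding}
Wassily Hoeffding.
\newblock The strong law of large numbers for U-statistics.
\newblock Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

\bibitem{HNP}
Olga Holtz, Fedor Nazarov, and Yuval Peres.
\newblock New coins from old, smoothly.
\newblock arXiv:0808.1936, 2008.

\bibitem{Kechris}
Alexander~S. Kechris.
\newblock {\em Classical Descriptive Set Theory}.
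\newblock Springer, New York, 1995.

\bibitem{Koning}
Nick~W. Koning.
\newblock Axioms for validity: from tests, e-values and p-values to decisions.
\newblock arXiv:2605.28429, 2026.

\bibitem{Petrov}
Fedor Petrov.
\newblock General removal lemma.
\newblock arXiv:1309.3795, 2013.

\bibitem{RW}
Aaditya Ramdas and Ruodu Wang.
\newblock Hypothesis testing with e-values.
\newblock arXiv:2410.23614, 2024.

\bibitem{Smirnov}
Stanislav~K. Smirnov.
\newblock Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows.
\newblock {\em St.~Petersburg Mathematical Journal}, 5:841--867, 1994.

\end{thebibliography}
\end{document}
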